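# One Integer Variable Can Force Semidefinite Lifts of Size $2^{n^{\Omega(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some integer programs become totally unimodular once a single variable is fixed. Programs with a circular ones matrix are the classical example. Such programs are easy to solve, and one round of split cuts yields their integer hull. The standard extended formulation of this hull, however, lists all values of the fixed variable, and there can be exponentially many.

We show that, in the worst case, this enumeration is optimal up to a polynomial, even among semidefinite formulations. The polytope we study is the convex hull of the $b$-matchings of a complete bipartite graph whose size is divisible by $M$. For an absolute constant $c>0$ and infinitely many $n$, we construct instances with $n$ vertices, and with $b$ and $M$ written with $O(n)$ bits per number, for which every semidefinite lift has order at least $2^{n^c}$. Thus Lenstra's theorem has no counterpart for semidefinite extended formulations, already for one integer variable attached to a network flow problem.

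## 1 Introduction

Consider a polytope $P=\{(x,t) \mid Ax+a\,t\le b\}$, where $A$ is totally unimodular and $a,b$ are integral. Fixing $t$ to an integer gives an integral polytope, called a *slice*. The integer hull $P_I$ is the convex hull of the slices. The best objective value in a slice is a concave function of $t$, so three linear programs suffice to optimize over $P_I$.

Bartholdi, Orlin and Ratliff [4] brought integer programs with a circular ones matrix into this form. Eisenbrand, Oriolo, Stauffer and Ventura [7] derived the facets of these programs from pairs of consecutive slices, and obtained in this way the stable set polytope of quasi-line graphs. Bader et al. [2] studied the method for general matrices.

The question behind [7] is whether an efficient algorithm comes with a good description of the polytope. In that application there are few slices, and Balas' theorem [3] gives a compact extended formulation. With general data the algorithm remains polynomial, but the number of slices does not. One may still hope that $P_I$ is the projection of a small linear or semidefinite program. More generally, one may hope that Lenstra's algorithm [19] for a fixed number of integer variables has a counterpart for extended formulations.

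There is some support for this hope. Cevallos, Weltge and Zenklusen [5], improving on [13], showed that a mixed-integer hull given by $m$ inequalities and $k$ integer variables has an $\varepsilon$-approximation of size $m(1+k/\varepsilon)^{O(k)}$. They deduced that the matching, cut and traveling salesman polytopes need almost linearly many integer variables. The lower bounds for these polytopes [9, 23, 17, 20] therefore say nothing about one integer variable. In this paper we show that the hope fails.

### Matchings of Divisible Size

Let $G=(V,E)$ be a complete bipartite graph, $b\in\mathbb Z_{>0}^V$ and $M\in\mathbb Z_{>0}$. Define

$$P=\{(x,t)\in\mathbb R^E_{\ge0}\times\mathbb R \mid x(\delta(v))\le b_v\ \ \forall v\in V,\ \ x(E)=Mt\}. \tag{1}$$

The columns belonging to $x$ form a totally unimodular matrix. Hence $P_I$ is the convex hull of the points of $P$ with $t\in\mathbb Z$. It is also, up to the redundant coordinate $t$, the convex hull of the $b$-matchings whose size is divisible by $M$.

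A *semidefinite lift of order $r$* of a convex set represents it as a linear image of an affine section of the cone of positive semidefinite (psd) $r\times r$ matrices. A linear extended formulation with $r$ inequalities is the diagonal case.

**Theorem 1.** *There are a constant $c_0$ and infinitely many instances $(G,b,M)$ of (1) with the following properties, where $s$ is the number of nonempty slices.*

(i) *$|V|\le(\log_2 s)^{c_0}$, and $M$ and all $b_v$ are at most $2^{|V|}$.*

(ii) *Every semidefinite lift of $P_I$ has order at least $s^{1/9}$.*

(iii) *The same bound holds for every convex set $P'$ with $P_I\subseteq P'\subseteq(1+\varepsilon)P_I-\varepsilon P_I$, where $\varepsilon=s^{-5}$.*

By (i), the bound is $2^{|V|^{\Omega(1)}}$. Balas' formulation has size $O(s|E|)$, so (ii) is tight up to a polynomial. Part (iii) uses the notion of approximation of [5]. It shows that the polynomial dependence on $1/\varepsilon$ in their theorem is necessary for $k=1$, even if semidefinite lifts are allowed. To our knowledge, no superpolynomial bound on semidefinite lifts was known for a fixed number of integer variables and data of polynomial encoding length.

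Our instances have exponentially large $b$ and $M$. The theorem makes no claim about 0/1 polytopes, or about circular ones matrices themselves, where the column $a$ has entries $0,\pm1$. The constant $c_0$ is large and we do not optimize it.

In Section 2 we build an instance in which certain slacks depend only on a vector of counts. The equations relating these counts have a real solution of negative slack, in which the only negative count equals $-1/M$. In Sections 3 and 4 we show that a small lift expresses these slacks as sums of squares of low degree, with exponentially small error. In Section 5 we evaluate these sums at the real solution. Some squares must then be huge on one slice and moderate on all lower slices that we consider. A lift of small order cannot do this for many slices at once.

### Cutting Planes and Lower Bounds

A point of $P$ with $j<t<j+1$, $j\in\mathbb Z$, that survives the disjunction $t\le j$ or $t\ge j+1$ lies in the convex hull of two consecutive slices. Thus, as in [7], $P_I$ is the split closure of $P$. Theorem 1 says that one round of split cuts on a single variable can destroy all compact semidefinite descriptions. It matters here that *all* edges are counted in (1). Jia, Svensson and Yuan [15] proved an exponential bound for linear formulations when a subset of the edges is counted, but there the slices are not integral.

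Lee, Raghavendra and Steurer [17] introduced the transfer of sum-of-squares degree bounds to semidefinite lifts. Stronger transfer arguments and exponential bounds, including one for the matching polytope, have appeared recently [20, 16, 25]. Section 3 belongs to this line of work. We need exact linear equations and exponentially small error, and we prove what we need directly.

Several other ideas are borrowed. Hiding a few edges in a random matching goes back to Raz and Wigderson [22] and Rothvoss [23]. Lemma 2 is a form of the bound on quantum random access codes [1]. The choice of representative characters in Section 4 adapts Grigoriev's argument for parity [12], and fractional counts come from his argument for knapsack [11]. The determinant potential in Lemma 8 is familiar from online algorithms, see e.g. [6].

## 2 From Matchings to a System of Counts

For $C\subseteq V$ let $\bar E(C)$ be the set of edges with no end in $C$. Every $b$-matching $x$ satisfies $x(E)\le b(C)+x(\bar E(C))$, and $x(\bar E(C))$ is a nonnegative integer. Dividing by $M$ and rounding down shows that

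$$\mathrm{sl}_C(x)=\Big\lfloor \frac{b(C)}M\Big\rfloor+x(\bar E(C))-\frac{x(E)}M\ \ge\ 0 \tag{2}$$

is valid for $P_I$. We use no other inequalities.

**Parameters.** Fix an integer $\Delta$ such that, on every large even number of nodes, there is a multigraph of maximum degree at most $\Delta$ with the following property. Every set containing at most half of the nodes is left by at least as many edges as it has nodes. Such *expanders* exist [14].

Let $d$ be a multiple of $100\Delta$. All estimates below are for sufficiently large $d$, and *polynomial* means bounded by a fixed power of $d$. Put

$$U=d^d,\quad \ell=\lceil4\log_2U\rceil,\quad N=2^\ell,\quad L=6\ell,\quad \Lambda=8\ell,\quad M=2^L,$$

$$K=16d,\quad n=20K,\quad W=d^{1200},\quad D=d/(100\Delta).$$

Thus $U^4\le N<2U^4$ and $M\ge U^{24}$. One more polynomial parameter $q$ is fixed in Section 3.

Let $J=\{L+2,L+4,\dots,\Lambda\}$. A *level* is a vector $\tau\in\{0,1\}^J$, with $\tau_j=0$ for $j\notin J$. There are $N$ levels, and we order them by $\mathrm{val}(\tau)=\sum_j2^j\tau_j$. We write $[\,\cdot\,]$ for the indicator of a condition.

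**The graph.** Let $\Gamma$ be the disjoint union of $\Lambda+1$ expanders on $6n$ nodes each, called *layers* $0,\dots,\Lambda$. Orient its edges arbitrarily. The nodes of $\Gamma$ are called *cells*. There are at most $d^3$ cells and at most $d^3$ edges.

Each cell has *left ports* and *right ports*. For every edge of $\Gamma$ and each of its two directions $(v,v')$, there is an ordered bundle of $W^2$ *wires*. Each wire joins its own left port of $v$ to its own right port of $v'$. There are also the following *terminal* ports, placed so that no cell has more than one.

(a) Each layer has $n$ *idle* left ports.

(b) For $0\le j<\Lambda$ there are $n$ *forks*. A fork consists of two left ports in layer $j$, both wired to one right port in layer $j+1$.

(c) Layer $\Lambda$ has $n$ *penalty* left ports.

(d) Each layer $j\in J$ has $K$ *switch* left ports.

A cell of layer $j$ with $p_1$ left and $p_2$ right ports contributes $q+p_1$ left and $q+p_2$ right vertices to $G$, all of capacity $2^j$. Each penalty or switch port of layer $j$ also has its own *outer* right vertex of capacity $2^j$. Finally there are a left vertex $o$ and a right vertex $o'$. They have a common capacity in $\{1,\dots,M\}$, chosen so that the total capacity $X$ of the right side is divisible by $M$.

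The number of vertices is polynomial and $2^\Lambda=N^8$. Hence $2X+1\le U^{33}$.

**The matchings.** A *labelling* $y$ assigns the vertices of each cell bijectively to its ports and to the ends of $q$ left–right *pairs*, respecting sides. For a labelling $y$ and a level $\tau$, the $b$-matching $x^{y,\tau}$ uses

- all pairs, all wires, and the edge $oo'$;
- the edge from each penalty port to its outer vertex;
- the edge from each switch port of a layer $j$ with $\tau_j=0$ to its outer vertex.

Each of these edges receives the capacity of its left end. All right vertices are saturated, except the outer vertices of the unused switch ports. Thus $x^{y,\tau}(E)=X-K\,\mathrm{val}(\tau)$, which is divisible by $M$.

**The inequalities.** A *colouring* $u$ gives each vertex of each cell a colour 0 or 1. Let $C(u)$ consist of $o$, the left vertices of colour 1 and the right vertices of colour 0. An edge whose ends have the same colour has an end in $C(u)$.

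The *excess* of a cell is its number of left ones minus its number of right ones. Choose a root cell in each layer. For a level $\beta$, a colouring has *type $\beta$* if the root of layer $j$ has excess

$$c_j=n-\tfrac n2[j>0]-[j=0]+K(1-\beta_j)[j\in J]$$

and all other cells have excess 0. The set $C(u)$ meets a cell in as many vertices as the cell has on the right, plus its excess. Moreover

$$\sum_j2^jc_j=n2^\Lambda+K\sum_{j\in J}2^j-K\,\mathrm{val}(\beta)-1.$$

The first two terms equal the total capacity of the outer vertices. A colouring of type $\beta$ therefore satisfies

$$b(C(u))=X-K\,\mathrm{val}(\beta)-1. \tag{3}$$

The matrix we study has a row for each colouring that has a type, a column for each pair $(y,\tau)$, and entries

$$S(u;y,\tau)=\mathrm{sl}_{C(u)}(x^{y,\tau})+\tfrac12\ \le\ U^{33}.$$

**The counts.** Let $g$ be a Boolean vector with one variable for each idle port, each fork and each penalty port. These variables form *groups* of size $n$, as listed in (a)–(c). Denote the number of ones by $\theta_j$ in the $j$-th idle group, by $n/2+\rho_j$ in the $j$-th fork group, and by $\kappa$ in the penalty group. These numbers are the *counts*.

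Let $w=(g,\tau)$, and let $\varphi$ be an integer vector on the edges of $\Gamma$ with $\|\varphi\|_\infty\le W^2$. We define a colouring $z(w,\varphi)$ of the ports.

- An idle port, and all three ports of a fork, get the value of their variable.
- A penalty port gets one minus its variable.
- A switch port of layer $j$ gets $1-\tau_j$.
- For an edge $e$ of $\Gamma$, take the bundle whose direction is given by the sign of $\varphi_e$. Both ends of its first $|\varphi_e|$ wires get colour 1. All other ports of bundles get colour 0.

The ports of a cell $v$ have the excess prescribed by $\beta$ exactly when the net outflow of $\varphi$ at $v$ equals a certain integer $\alpha_v(w)$. This integer is the prescribed excess minus the contribution of the terminal port of $v$. It is an affine function of at most one variable of $w$, and $\sum_v|\alpha_v(w)|\le d^3$. If all outflows are correct, we call $\varphi$ a *flow for $w$*.

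Call $w$ *$\beta$-balanced* if the numbers $\alpha_v(w)$ sum to zero in each layer. With $\rho_{-1}=\rho_\Lambda=0$, this condition reads

$$\theta_j=\rho_{j-1}-2\rho_j+K(\tau_j-\beta_j)-[j=0]+\kappa\,[j=\Lambda],\qquad j=0,\dots,\Lambda. \tag{4}$$

**Lemma 1.** *Let $w=(g,\tau)$ be $\beta$-balanced, let $\varphi$ be a flow for $w$, and let $y$ be a labelling. Suppose that $u$ agrees with $z(w,\varphi)$ on the ports and is constant on each pair. Then $u$ has type $\beta$, and $S(u;y,\tau)$ equals*

$$f_{\beta,\tau}(\kappa)=\frac{K(\mathrm{val}(\tau)-\mathrm{val}(\beta))}M-\frac12+2^\Lambda\kappa. \tag{5}$$

*Proof.* Pairs contribute nothing to the excess. The only edges used by $x^{y,\tau}$ that miss $C(u)$ are those at the $\kappa$ penalty ports of colour 0. Now substitute (3) into (2). □

## 3 From Factorizations to Functions of Few Cells

Matrices may be complex, and $\|\cdot\|$ is the Frobenius norm. Let $A$ be a psd-valued function of colourings, $y$ a labelling and $z$ a colouring of the ports. We write $\mathbb E[A\mid y,z]$ for the mean of $A$ when the ports are coloured by $z$ and each pair receives an independent, uniformly random common colour.

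We show that this mean has a square root which is almost a sum of functions of few cells. The first step is that one random bit has little effect.

**Lemma 2.** *Let $A$ map $\{0,1\}^m$ to psd matrices of order $R$ and trace at most $F$. Let $A_{i,c}$ be its mean over the points whose $i$-th coordinate is $c$. Then*

$$\frac1m\sum_{i=1}^m\big\|A_{i,0}^{1/2}-A_{i,1}^{1/2}\big\|^2\le2m^{-1/4}\,\mathbb E\operatorname{tr}A+4RFe^{-\sqrt m/2}.$$

*Proof.* By the Powers–Størmer inequality [21], the $i$-th summand is at most the trace norm of $A_{i,0}-A_{i,1}$. This norm equals $\operatorname{tr}O_i(A_{i,0}-A_{i,1})$ for a Hermitian matrix $O_i$ of operator norm at most 1. The sum is therefore at most $2\,\mathbb E_v\operatorname{tr}(Y(v)A(v))$, where $Y(v)=\sum_i(-1)^{v_i}O_i$.

The operator norm of $Y$ is at most $m$. By the tail bound for matrix Rademacher series [24], it exceeds a number $a>0$ with probability at most $2Re^{-a^2/(2m)}$. Take $a=m^{3/4}$. □

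**Lemma 3.** *Consider one cell with at most $p$ ports, at least one on each side, and let $q^{1/4}\ge32p^2$. Let $A$ map its colourings of a given excess to psd matrices of order $R$ and trace at most $F$. Put $h_y(z)=\mathbb E[A\mid y,z]^{1/2}$. For any two port colourings $z,z^0$ of this excess and a uniformly random labelling $y$,*

$$\mathbb E_y\|h_y(z)-h_y(z^0)\|^2\le32p^2\big(q^{-1/4}\,\mathbb E_y\|h_y(z^0)\|^2+RFe^{-\sqrt q/2}\big).$$

*Proof.* Put $\epsilon=RFe^{-\sqrt q/2}$. Let $\mu$ be the maximum of $\mathbb E_y\|h_y(z)\|^2$ over all port colourings of the given excess. A *move* changes one left and one right port from $00$ to $11$, or back.

Suppose that $z$ and $z'$ differ by a move. Regard the two ports involved as a $(q+1)$-st pair. Condition on the vertices at the other ports and on the unordered set of these $q+1$ pairs. The pair that sits at the two ports is then uniformly distributed in this set. Lemma 2, applied to the colours of the $q+1$ pairs, gives

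$$\mathbb E_y\|h_y(z)-h_y(z')\|^2\le2q^{-1/4}\mu+4\epsilon.$$

Any two port colourings of equal excess are connected by at most $2p$ moves. Indeed, at most $p/2$ moves bring each of them to a colouring with all its ones on the same side. It remains to relocate at most $p/2$ ones. Each relocation takes two moves through a port of the other side.

By the triangle inequality, the left side of the lemma is at most $\eta=4p^2(2q^{-1/4}\mu+4\epsilon)$ for every $z$. This in turn gives $\mu\le2\,\mathbb E_y\|h_y(z^0)\|^2+2\eta$. Substitute this bound into the definition of $\eta$ and use $16p^2q^{-1/4}\le1/2$. □

Fix a level $\beta$. A *state* of a cell is a colouring of its ports that occurs in some $z(w,\varphi)$ and has the excess prescribed by $\beta$. Each cell has at most $p=2\Delta W^2+1$ ports. It has at least one state and at most $Z=2(2W^2+1)^\Delta$ states. We now set

$$\lambda=2d^{6000\Delta+3},\qquad q=(32p^2Z\lambda^2d^3)^4.$$

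Both numbers are polynomial.

We apply Lemma 3 to one cell after another. After each step we keep the entire Gram matrix of the square roots, with their differences magnified by $\lambda$. The order of the matrices grows exponentially, but the factor $e^{-\sqrt q/2}$ absorbs this growth.

**Lemma 4.** *Let $A$ map the colourings of type $\beta$ to psd matrices of order $r\le2U$ and trace at most $U^{33}$. For every labelling $y$ there are matrices $T_{I,z_I}$, indexed by sets $I$ of cells and states $z_I$ of these cells, such that*

$$h(z)=\sum_I\lambda^{-|I|}T_{I,z_I} \tag{6}$$

*satisfies $h(z)^*h(z)=\mathbb E[A\mid y,z]$ whenever $z$ gives each cell a state. Moreover $\mathbb E_y\sum_{I,z_I}\|T_{I,z_I}\|^2\le U^{34}$.*

*Proof.* Number the cells $1,\dots,\nu$ and choose a state $z_i^0$ of each cell $i$. Starting with $A_0=A$, we construct psd-valued functions $A_i$ of the colourings of cells $i+1,\dots,\nu$. The function $A_i$ depends on the labellings $y_1,\dots,y_i$ of the first $i$ cells only.

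Fix the colourings of cells $i+1,\dots,\nu$. For a state $z_i$ put $h_i(z_i)=\mathbb E[A_{i-1}\mid y_i,z_i]^{1/2}$, where the mean is taken over cell $i$ alone. Form the block row

$$Y=\Big(\,h_i(z_i^0)\ \Big|\ \lambda\big(h_i(z_i)-h_i(z_i^0)\big)\text{ for all states }z_i\Big)$$

and put $A_i=Y^*Y$. Let $V_i(z_i)$ be the block column with the identity in the first position, $\lambda^{-1}$ times the identity in position $z_i$, and zeros elsewhere. Then $YV_i(z_i)=h_i(z_i)$, and so

$$\mathbb E[A_{i-1}\mid y_i,z_i]=V_i(z_i)^*A_iV_i(z_i).$$

The matrix $V_i(z_i)$ does not depend on the remaining cells, and distinct cells are coloured independently. Hence

$$\mathbb E[A\mid y,z]=\mathcal V(z)^*A_\nu\mathcal V(z),\qquad \mathcal V(z)=V_\nu(z_\nu)\cdots V_1(z_1).$$

The block column $\mathcal V(z)$ has one nonzero block for each set $I$. This block is $\lambda^{-|I|}$ times the identity and sits in position $(I,z_I)$. Taking for $T_{I,z_I}$ the block columns of $A_\nu^{1/2}$, we obtain (6) and $\sum\|T_{I,z_I}\|^2=\operatorname{tr}A_\nu$.

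It remains to bound this trace. Every $A_i$ has order at most $R=r(Z+1)^\nu$ and trace at most $F=U^{33}(1+4\lambda^2Z)^\nu$. Since $\log(RF)=O(d^3\log d)$, we have $32p^2Z\lambda^2RFe^{-\sqrt q/2}\le1$.

Let $m_i$ be the mean of $\operatorname{tr}A_i$ when $y$ is uniformly random, the ports of the remaining cells are in their states $z^0$, and their pairs are coloured at random. Apply Lemma 3 to cell $i$, with the labellings of the earlier cells and the colourings of the later cells fixed, and then average. By the choice of $q$,

$$m_i\le(1+d^{-3})\,m_{i-1}+1.$$

As $\nu\le d^3$, it follows that $m_\nu\le3(U^{33}+d^3)\le U^{34}$. □

## 4 Averaging over Circulations

The terms of (6) still depend on the flow $\varphi$. We remove this dependence by adding a random circulation. The point is that a few cells of an expander then reveal almost nothing about the variables elsewhere.

**Lemma 5.** *Fix $\beta$. Let $h(w,\varphi)$ be a matrix function with $r$ columns and $\|h\|\le1$, defined for all Boolean $w$ and all integer $\varphi$ with $\|\varphi\|_\infty\le W^2$. Suppose that $h$ is a sum of terms, each depending only on the colours that $z(w,\varphi)$ gives to at most $D$ cells. Then there is a matrix polynomial $H(w)$ of degree at most $d$ with the following property. For every $\beta$-balanced $w$ there is a distribution on the flows for $w$ such that*

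$$\big\|H(w)^*H(w)-\mathbb E_\varphi\,h(w,\varphi)^*h(w,\varphi)\big\|\le3U^{-60}.$$

*Proof.* Choose a spanning tree in each layer, and let $\gamma_1,\dots,\gamma_m$ be the fundamental circulations, where $m\le d^3$. For balanced $w$ let $\sigma(w)$ be the flow for $w$ supported on these trees.

Let $\psi$ be the $(d/2)$-fold convolution of the indicator of $\{0,\dots,W-1\}$, scaled so that $\sum_a\psi(a)^2=1$. Put $\Psi(a)=\prod_i\psi(a_i)$ for $a\in\mathbb Z^m$. Our random flow is

$$\varphi=\sigma(w)+\sum_ia_i\gamma_i,$$

where $a$ has probability $\Psi(a)^2$. Its entries are bounded by $d^3+d^4W\le W^2$ in absolute value.

Write $\mathbf e(t)=e^{2\pi\mathrm it}$ and $\hat\Psi(\omega)=\sum_a\Psi(a)\mathbf e(\omega\cdot a)$ for $\omega\in(\mathbb R/\mathbb Z)^m$. Let $\mathcal B$ be the set of $\omega$ whose coordinates are all within $W^{-1/2}$ of an integer. Before scaling, $\psi$ has Euclidean norm at least $W^{d/2}/\sqrt{dW}$, by the Cauchy–Schwarz inequality. Its Fourier transform is at most $W^{d/4}$ in modulus at distance more than $W^{-1/2}$ from the integers. Therefore

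$$\int_{\omega\notin\mathcal B}|\hat\Psi(\omega)|^2\,\mathrm d\omega\le mdW^{1-d/2}\le W^{-d/4}. \tag{7}$$

Next expand $h$ in the characters of $\varphi$ modulo $2W^2+1$:

$$h(w,\varphi)=\sum_{\xi\in\Xi}h_\xi(w)\,\mathbf e(\xi\cdot\varphi).$$

Each frequency $\xi$ that occurs has at most $\Delta D=d/100$ nonzero entries. Thus $|\Xi|\le W^{3d/100}$. Each $h_\xi$ has degree at most $D$ in $w$ and satisfies $\|h_\xi(w)\|\le1$. Put $\omega_\xi=(\xi\cdot\gamma_i)_{i\le m}$. By Parseval's identity,

$$\mathbb E_\varphi\,h^*h=\int Y(\omega)^*Y(\omega)\,\mathrm d\omega,\qquad Y(\omega)=\sum_\xi h_\xi(w)\,\mathbf e(\xi\cdot\sigma(w))\,\hat\Psi(\omega+\omega_\xi).$$

Call $\xi$ *active* at $\omega$ if $\omega+\omega_\xi\in\mathcal B$. This does not depend on $w$. If some frequency is active at $\omega$, let $\xi_0$ be the first one in a fixed order, and multiply $Y(\omega)$ by $\mathbf e(-\xi_0\cdot\sigma(w))$. This leaves $Y^*Y$ unchanged. Then delete all inactive terms. By (7), the deletion changes $Y$ by at most $|\Xi|W^{-d/8}$ in $L^2$ norm.

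Each remaining term carries a phase $\mathbf e(\zeta\cdot\sigma(w))$ with $\zeta=\xi-\xi_0$. The vector $\zeta$ has at most $d/50$ nonzero entries. Since both frequencies are active, $\zeta\cdot\gamma_i\equiv\epsilon_i\pmod 1$ with $|\epsilon_i|\le2W^{-1/2}$. We approximate this phase by a polynomial.

Delete the support of $\zeta$ from $\Gamma$. Each layer retains a component with more than half of its cells. Otherwise some union of components would contain between a quarter and a half of the layer, contrary to expansion. By expansion again, at most $d/50$ cells in total lie outside these large components.

Extend a spanning tree of each large component to a spanning tree of its layer, rooted in the large component. On an edge of these new trees, let $\sigma'(w)$ be the sum of $\alpha_v(w)$ over the cells below the edge, with the sign given by its orientation. On all other edges put $\sigma'(w)=0$. Then $\sigma'$ is affine in $w$, and it is a flow for $w$ when $w$ is balanced.

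No cell of a large component lies below a tree edge in the support of $\zeta$. Hence $\mathbf e(\zeta\cdot\sigma'(w))$ depends on at most $d/50$ Boolean variables, and it is a polynomial of at most that degree.

For balanced $w$, the difference $\sigma(w)-\sigma'(w)$ is an integer circulation. It equals $\sum_ia_i(w)\gamma_i$, where $a_i(w)$ is, up to sign, the entry of $\sigma'(w)$ on the edge that defines $\gamma_i$. Consequently

$$\mathbf e(\zeta\cdot\sigma(w))=\mathbf e(\zeta\cdot\sigma'(w))\ \mathbf e\Big(\sum_i\epsilon_ia_i(w)\Big).$$

The last argument is affine in $w$, and $2\pi|\sum_i\epsilon_ia_i(w)|\le4\pi d^6W^{-1/2}\le W^{-1/4}$. Replace the last factor by its Taylor polynomial of degree $d/2$. The error is at most $W^{-d/8}$.

We have now replaced $Y$ by a polynomial $H(w)$ of degree at most $D+d/50+d/2\le d$. The total $L^2$ error is at most

$$2|\Xi|W^{-d/8}\le W^{-d/20}=U^{-60}.$$

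Since $Y$ has $L^2$ norm at most 1, the stated estimate follows. The coefficients of $H$ are finitely many linear maps from $\mathbb C^r$ to a Hilbert space, so they can be written as matrices. □

A *psd factorization of order $r$* of $S$ consists of psd $r\times r$ matrices $A_u$ and $B_{y,\tau}$ with $S(u;y,\tau)=\operatorname{tr}(A_uB_{y,\tau})$. Lemmas 4 and 5 together give the following.

**Theorem 2.** *Suppose that $S$ has a psd factorization of order at most $2U$. Then there are psd matrices $B_\tau$ of a common order $r\le2U$ and matrix polynomials $H_\beta(g,\tau)$ of degree at most $d$ such that*

$$\Big|\,\|H_\beta(g,\tau)B_\tau^{1/2}\|^2-f_{\beta,\tau}(\kappa)\Big|\le U^{-7}$$

*for every level $\beta$ and every $\beta$-balanced $(g,\tau)$.*

*Proof.* Restrict to the range of the mean of the matrices $B_{y,\tau}$, and change the basis so that this mean is the identity. Then $\operatorname{tr}A_u$ is the mean of a row of $S$, so it is at most $U^{33}$. Apply Lemma 4 for each $\beta$. By Markov's inequality there is one labelling $y$ with

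$$\sum_\tau\operatorname{tr}B_{y,\tau}\le3Nr\le U^6\qquad\text{and}\qquad\sum_\beta\sum_{I,z_I}\|T^\beta_{I,z_I}\|^2\le3NU^{34}\le U^{40}.$$

Fix this $y$ and put $B_\tau=B_{y,\tau}$.

Now fix $\beta$, and let $h'$ be the part of (6) with $|I|\le D$. Extend $h'$ to all $z(w,\varphi)$ by setting $T_{I,z_I}=0$ if some cell of $I$ is not in a state. There are at most $d^{3i}$ sets $I$ of size $i$, and

$$\sum_{i>D}(d^3/\lambda)^i\le U^{-60}.$$

Hence $\|h'\|\le2U^{20}$ everywhere. On states we have $\|h\|\le2U^{20}$ and $\|h-h'\|\le U^{-40}$.

Apply Lemma 5 to $h'/(2U^{20})$ and scale back. This gives $H_\beta$ with

$$\|H_\beta^*H_\beta-\mathbb E_\varphi\,h^*h\|\le16U^{-20}$$

for all balanced $w$. By Lemmas 1 and 4, $\operatorname{tr}(h^*hB_\tau)=f_{\beta,\tau}(\kappa)$ for every flow for $w$. The error is therefore at most $16U^{-14}\le U^{-7}$. □

## 5 Fractional Counts and the Lower Bound

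We need three more lemmas. The first is Blekherman's theorem on symmetrized squares, see [18, 8], stated for several groups of variables. For a vector $\vartheta=(\vartheta_i)$ of counts and a vector $k=(k_i)$ of nonnegative integers, both indexed by the groups, put $|k|=\sum_ik_i$ and

$$\Pi_k(\vartheta)=\prod_i\ \prod_{a=0}^{k_i-1}(\vartheta_i-a)(n-\vartheta_i-a).$$

**Lemma 6.** *Let $H(g,\tau)$ be a matrix polynomial of degree at most $d$. There are matrix polynomials $Q_k(\vartheta,\tau)$ of degree at most $d-|k|$, for $|k|\le d$, with the following property. If $g$ is uniformly random with given integer counts $\vartheta$, then*

$$\mathbb E_g\,H^*H=\sum_k\Pi_k(\vartheta)\,Q_k(\vartheta,\tau)^*Q_k(\vartheta,\tau).$$

*Proof.* Consider first one group. A multilinear polynomial is *harmonic* if it lies in the kernel of $\partial=\sum_i\partial/\partial g_i$. Take the inner product in which the monomials are orthonormal. A homogeneous multilinear polynomial of degree $k\ge1$ is a harmonic one plus $\partial^*f$, where $f$ is homogeneous of degree $k-1$. On the Boolean cube, $\partial^*f=(\sum_ig_i-k+1)f$.

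By induction, every monomial is thus a sum of homogeneous harmonic polynomials multiplied by polynomials in the count, without any increase in total degree. Doing this in each group gives $H=\sum_kH_k$. Here $H_k$ is homogeneous and harmonic of degree $k_i$ in group $i$. Its coefficients are polynomials of degree at most $d-|k|$ in $(\vartheta,\tau)$.

We use [8, Theorem 3.10 and Lemma 3.12]. For one group with a fixed count $\vartheta$, homogeneous harmonic polynomials of different degrees are orthogonal. The mean of the product of two such polynomials of degree $k$ is the inner product of their coefficient vectors times $\Pi_k(\vartheta)\,(n-2k)!/n!$. The groups are independent, so we may take for $Q_k$ the suitably scaled coefficients of $H_k$, stacked in a column. □

For $\rho\in\mathbb R^m$, the *$e$-grid at $\rho$* is the set $\{\rho+a \mid a\in\mathbb Z_{\ge0}^m,\ \sum_ia_i\le e\}$.

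**Lemma 7.** *Let $m\le\Lambda+1$, and let $Q$ be a polynomial of degree at most $e$ on $\mathbb R^m$ with values in a normed space. If $\|Q\|\le1$ on the $e$-grid at $\rho$, then $\|Q(\rho')\|\le d^{3e}$ whenever $\|\rho'-\rho\|_\infty\le n$.*

*Proof.* Newton's interpolation formula has at most $(m+1)^e$ terms. Each is a finite difference of norm at most $2^e$ times a product of binomial coefficients of modulus at most $(n+1)^e$. Finally $2(m+1)(n+1)\le d^3$. □

**Lemma 8.** *Let $\mu(\beta,\tau)=\operatorname{tr}(X_\beta Y_\tau)$ for $\beta,\tau\in\{1,\dots,N\}$, where all $X_\beta$ and $Y_\tau$ are psd of order $R$. Suppose that $\mu\le F$ everywhere, where $F\ge1$, and that $\mu(\beta,\tau)\le1$ for $\tau>\beta$. If $N>R\log_2(1+F)$, then $\mu(\beta,\beta)\le2N$ for some $\beta$.*

*Proof.* As before, we may assume that $\sum_\tau Y_\tau$ is the identity $\mathrm{Id}$. Then $\operatorname{tr}X_\beta\le NF$. For $\beta=0,\dots,N$ put

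$$\Sigma_\beta=F^{-1}\mathrm{Id}+\sum_{\tau>\beta}Y_\tau.$$

We have $\det\Sigma_0/\det\Sigma_N\le(1+F)^R<2^N$. So some $\beta\ge1$ satisfies $\det(\Sigma_\beta+Y_\beta)<2\det\Sigma_\beta$. All eigenvalues of $\Sigma_\beta^{-1/2}Y_\beta\Sigma_\beta^{-1/2}$ are then smaller than 1. Hence $Y_\beta\preceq\Sigma_\beta$, and $\mu(\beta,\beta)\le\operatorname{tr}(X_\beta\Sigma_\beta)\le2N$. □

**Theorem 3.** *For sufficiently large $d$, the matrix $S$ has no psd factorization of order at most $2U$.*

*Proof.* Suppose that it has one. Take $B_\tau$ and $H_\beta$ from Theorem 2, and apply Lemma 6 to each $H_\beta$.

Regard $\rho=(\rho_0,\dots,\rho_{\Lambda-1},\kappa)$ as a free real vector, and define the idle counts by (4). For fixed $\beta$, the vector $\vartheta$ of all counts is then affine in $(\rho,\tau)$. We obtain matrix polynomials $Q_{\beta,k}(\rho,\tau)$ of degree at most $d-|k|$, and the polynomial

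$$\Phi_{\beta,\tau}(\rho)=\sum_k\Pi_k(\vartheta)\,\big\|Q_{\beta,k}(\rho,\tau)B_\tau^{1/2}\big\|^2$$

of degree at most $2d$ in $\rho$.

Call a count *central* if it lies in $[d,n-d]$. If every count is central or zero, then $\Pi_k(\vartheta)\ge0$ for all $|k|\le d$. If in addition $k$ vanishes on the groups of count zero, then $\Pi_k(\vartheta)\ge1$.

Let $\rho^\circ$ have $\rho_j=-2K$ for all $j<\Lambda$ and $\kappa=4K$. Its counts are integers in $[K,8K]$, for all $\beta$ and $\tau$. On the $2d$-grid at $\rho^\circ$ the counts change by at most $4d$, so they remain central integers. At these grid points, Theorem 2 and Lemma 6 give $|\Phi_{\beta,\tau}-f_{\beta,\tau}|\le U^{-7}$. Lemma 7 now yields

$$|\Phi_{\beta,\tau}(\rho)-f_{\beta,\tau}(\kappa)|\le\tfrac14\qquad\text{for all real }\rho\text{ with }\|\rho-\rho^\circ\|_\infty\le n. \tag{8}$$

All points used below lie in this range.

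Define $\rho^*$ by $\rho_j^*=-2^{-j-1}$ for $j<L$, with all other coordinates zero. Let $\mathcal I$ be the set of those $k$ that are positive on the idle group of layer $L$, and zero on all other idle groups and on the penalty group. Let $Q_\beta$ be the column of the matrices $Q_{\beta,k}$ with $k\in\mathcal I$, and put

$$\mu(\beta,\tau)=\big\|Q_\beta(\rho^*,\tau)B_\tau^{1/2}\big\|^2.$$

We prove three estimates for $\mu$.

*(a) $\mu(\beta,\beta)\ge U^{21}/4$ for all $\beta$.* Take $\tau=\beta$ and $\rho=\rho^*$. By (4), $\theta_L=-1/M$ and all other idle counts are zero. The penalty count is zero and the fork counts are central. Thus $\Pi_k\ge0$ for $k\notin\mathcal I$. For $k\in\mathcal I$, one factor of $\Pi_k$ equals $-1/M$, so

$$|\Pi_k|\le(n+1)^{2d}/M\le U^3/M.$$

Since $f_{\beta,\beta}(0)=-1/2$, inequality (8) gives

$$-\tfrac14\ \ge\ \Phi_{\beta,\beta}(\rho^*)\ \ge\ -\frac{U^3}M\,\mu(\beta,\beta).$$

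The claim follows from $M\ge U^{24}$.

*(b) $\mu(\beta,\tau)\le U^{15}$ for $\tau>\beta$.* Let $i$ be the largest index at which $\tau$ and $\beta$ differ. Then $i>L$. Since the elements of $J$ are two apart,

$$\tfrac23\,2^i\le\mathrm{val}(\tau)-\mathrm{val}(\beta)\le\tfrac43\,2^i.$$

Define $\rho'$ by $\kappa=0$, by $\rho'_j=0$ for $j\ge i$, and by solving (4) successively so that $\theta_j=K/4$ for all $j<i$. By induction, $|\rho'_j|\le2K$. The idle counts of the layers above $i$ are zero. Multiplying (4) by $2^j$ and summing over $j$ gives

$$2^i\theta_i=K(\mathrm{val}(\tau)-\mathrm{val}(\beta))-1-\tfrac K4(2^i-1).$$

Hence $K/4\le\theta_i\le4K/3$.

Consider the $d$-grid at $\rho'$ in the coordinates $\rho_0,\dots,\rho_{i-1}$. On this grid the fork counts and $\theta_0,\dots,\theta_i$ are central, and all other counts are zero. So all terms of $\Phi_{\beta,\tau}$ are nonnegative, and $\Pi_k\ge1$ for $k\in\mathcal I$. By (5) and (8), on this grid

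$$\|Q_\beta(\rho,\tau)B_\tau^{1/2}\|^2\le f_{\beta,\tau}(0)+\tfrac14\le2KN^2\le U^9.$$

Because $i>L$, the point $\rho^*$ lies in the same coordinate subspace as the grid. Lemma 7 gives $\mu(\beta,\tau)\le U^6\cdot U^9$.

*(c) $\mu(\beta,\tau)\le U^{40}$ for all $\beta,\tau$.* On the $d$-grid at $\rho^\circ$ all counts are central, and $\Phi_{\beta,\tau}\le U^{34}$ by (5) and (8). Apply Lemma 7 as in (b).

The matrix $Q_\beta(\rho^*,\tau)$ is a polynomial of degree at most $d$ in $\tau$. Let $v(\tau)$ be the column of all multilinear monomials in $\tau$ of degree at most $d$, and write $Q_\beta(\rho^*,\tau)=\tilde Q_\beta\,(v(\tau)\otimes\mathrm{Id})$. Then

$$\mu(\beta,\tau)=\operatorname{tr}\Big(\tilde Q_\beta^*\tilde Q_\beta\ \big(v(\tau)v(\tau)^*\otimes B_\tau\big)\Big).$$

This is a psd factorization of order $R\le2U(\ell+1)^d\le U^3$.

By (b) and (c), Lemma 8 applies to $\mu/U^{15}$ with $F=U^{25}$, since $N\ge U^4>R\log_2(1+F)$. It gives a level $\beta$ with $\mu(\beta,\beta)\le2NU^{15}\le4U^{19}$. This contradicts (a). □

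*Proof of Theorem 1.* Take the instance of Section 2 for each sufficiently large multiple $d$ of $100\Delta$. The largest $b$-matching has size $X$, so $s=X/M+1$. The number $X$ lies between $2^\Lambda$ and a polynomial multiple of $2^\Lambda$, and $2^\Lambda/M=N^2$. Hence $U^8\le s\le U^9$. The number of vertices is polynomial in $d$, and $d\le\log_2s$. All capacities and $M$ are at most $2^\Lambda\le2^{|V|}$. This proves (i).

Part (ii) is a special case of (iii), so let $P'$ be as in (iii). On $P_I$, each function $\mathrm{sl}_{C(u)}$ takes values in $[0,U^{33}]$. Since $\varepsilon\le U^{-40}$, the affine function $\mathrm{sl}_{C(u)}+\frac12$ is nonnegative on $P'$. Moreover $P'$ contains all the matchings $x^{y,\tau}$.

We use the factorization theorem [9, 10] in the following form. If a convex set has a semidefinite lift of order $r$, then any finite matrix of values of nonnegative affine functions at points of the set has a psd factorization of order $r+1$. This is conic duality on the smallest face of the cone that contains the lift, with one extra dimension for constant terms.

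Theorem 3 therefore implies $r+1>2U$ for every lift of $P'$. Hence $r\ge U\ge s^{1/9}$. □

Since the slices of (1) are integral, we can state the result in terms of mixed-integer programs.

**Corollary 1.** *There are a constant $c>0$ and rational polytopes $P$ of arbitrarily large binary encoding length $m$ with the following property. The convex hull of the points of $P$ whose last coordinate is an integer has no semidefinite lift of order less than $2^{m^c}$. The constraint matrix can be chosen totally unimodular apart from its last column, and this convex hull is then both the integer hull and the split closure of $P$.*
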